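\documentclass[10pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\NC}{\mathrm{NC1}}

\title{A Short Proof of Neural Collapse in the Mean-Field Regime:\\
Stationary Points, Gradient Flow, and Test Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a well-trained classifier, the last-layer features of each class concentrate around their mean, a property known as NC1. Wu and Mondelli proved NC1 for a two-layer mean-field network followed by a linear layer. They showed that it holds at approximately stationary points of small loss, and that noisy gradient flow reaches such points. We give a shorter proof, based on two elementary bounds for expectations that are linear in the second-layer weights. The landscape theorem becomes an orthogonal projection, and the analysis of the flow needs no transport estimates. The conclusions are also stronger: the error terms are smaller, the training time is logarithmic in the inverse temperature $\beta$, and from then on the NC1 metric is $O(1/\beta)$ at every time. The same tools give their test error bound for separable data.
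\end{abstract}

\section{Introduction}

Late in the training of a classifier, the penultimate-layer features of each class tend to gather at a single point. This is the first (\textbf{NC1}) of the regularities that Papyan, Han and Donoho \cite{PHD} named neural collapse. Most explanations use the unconstrained features model (UFM), in which the inputs play no role. Wu and Mondelli \cite{WM} instead proved NC1 for a three-layer mean-field network trained on data. Their main result has three parts.\footnote{Statement numbers refer to the arXiv version of \cite{WM}.} Approximately stationary points of small loss have nearly collapsed features (Theorem~4.2 there). Noisy gradient flow reaches regularized loss $O(1/\beta)$ (Theorem~4.8). Hence the flow achieves NC1 (Corollary~4.9). A further result (Theorem~5.3) adds a test error bound.

We reprove these four statements without using any lemma of \cite{WM}. The starting point is that the quantities to be estimated have the form $\E[a^\top\phi(u)]$, where $u$ and $a$ are the incoming and outgoing weights of a neuron. Lemma~\ref{lem:key} bounds such an expectation in two ways, by the gradient norm and by the relative entropy. The rest of the argument consists largely of choosing $\phi$.

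\begin{itemize}
\item First, we take $\phi$ linear in the activations. This shows that the features almost lie in the range of the last layer. Inside that range they are determined by the predictions, which gives the landscape theorem (Theorem~\ref{thm:feature}).

\item Next, we take $\phi$ to be the gradient of the loss in $a$. This gives two scalar differential inequalities that hold at all times. They yield the loss bound after one stopping argument (Theorem~\ref{thm:loss}), and then NC1 (Corollary~\ref{cor:flow}). A separate symmetry argument removes the exceptional set of times allowed in \cite{WM}.

\item Finally, we take $\phi$ to be a Rademacher sum. This bounds the complexity of the trained network, and hence its test error (Theorem~\ref{thm:test}).
\end{itemize}

\section{Related work}

\textbf{Neural collapse with and without free features.}
The UFM was introduced in \cite{Mixon,Fang}. For end-to-end training, Jacot, S\'uken\'ik, Wang and Mondelli \cite{Jacot} derive NC1 from small loss and approximately balanced linear layers. Min, Zhu and Vidal \cite{Min} treat shallow ReLU networks on orthogonally separable data. From \cite{Jacot} we borrow the splitting of the features along the range of the last layer, the lower bound on that layer from interpolation, and the picture of a fast fitting phase followed by slow weight decay. The integration by parts that removes the entropy from the stationarity condition is due to \cite{WM}. We know of no earlier proof of the results of \cite{WM} other than the original one.

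\medskip\noindent
\textbf{Noisy training near initialization.}
Stopping the dynamics when it leaves a neighborhood of its starting point is the standard device of lazy training \cite{COB}. Chen, Cao, Gu and Zhang \cite{Chen} adapted it to mean-field Langevin dynamics \cite{MMN} by tracking the relative entropy, and \cite{WM} extends their argument. We keep this device and their formula for the derivative of the entropy. Change-of-measure inequalities are classical, and they are used in \cite{Tsipory} to keep the kernel of a finite network well conditioned under noise. Relative entropy controls Rademacher complexity in \cite{Chen}. That mean-field dynamics inherit the symmetries of the problem is also well known \cite{MMN,HC}.

\section{Problem setting}

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms. Vectorization satisfies $\vc(ABC)=(C^\top\otimes A)\vc(B)$. Throughout, $\rho$ is a law of $\theta=(a,u)\in\R^p\times\R^d$ with finite second moment, and we identify measures with their densities. We set
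\[
\|\phi\|_\rho=(\E_\rho\|\phi\|^2)^{1/2},\qquad \nu=\cN(0,I_{p+d}),\qquad D=D_{KL}(\rho\,\|\,\nu).
\]
We use the Donsker--Varadhan inequality, which follows from Jensen's inequality: for $\rho$-integrable $g$,
\begin{equation}\label{eq:DV}
\E_\rho\, g\le D+\log\E_\nu\, e^{g}.
\end{equation}

\paragraph{Network and loss.}
The features are $h_\rho(x)=\E_\rho[a\,\sigma(u^\top x)]$ and the predictor is $f(x)=\gamma W^\top h_\rho(x)$. Here $W\in\R^{p\times q}$, $p\ge q\ge2$, and $\gamma>0$ (a sign can be absorbed in $W$). The data $X=[x_1,\dots,x_n]$ consist of $q$ classes of $m=n/q$ points each, with one-hot labels $Y\in\R^{q\times n}$. With $s(u)=\sigma(X^\top u)\in\R^n$, the feature matrix, kernel, residual and empirical loss are
\[
H=\E_\rho[a\,s(u)^\top],\qquad K=\E_\rho[s(u)s(u)^\top],\qquad r=\gamma W^\top H-Y,\qquad L=\frac{\|r\|_F^2}{2n}.
\]
For $\lambda_W,\lambda_\rho,\beta>0$, the regularized loss and the free energy are
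\[
\cL_{\lambda,n}=L+\frac{\lambda_W}{2}\|W\|_F^2+\frac{\lambda_\rho}{2}\E_\rho\|\theta\|^2,
\qquad
\cE_n=\cL_{\lambda,n}+\beta^{-1}\E_\rho\log\rho .
\]
The first variation of $L$ in $\rho$ is linear in $a$. It equals
\[
V(\theta)=a^\top v(u),\qquad\text{where}\quad v(u)=\frac{\gamma}{n}\,W r\,s(u).
\]
The norm of the gradient of $\cE_n$ with respect to $\rho$ is therefore
\[
\eps=\big\|\nabla V+\lambda_\rho\theta+\beta^{-1}\nabla\log\rho\big\|_\rho ,
\]
where $\nabla\log\rho=\nabla\rho/\rho$ and $\nabla\rho$ is the weak gradient. The point $(\rho,W)$ is \emph{$\eps_S$-stationary} if $\eps\le\eps_S$.

\paragraph{Neural collapse metric.}
Let $\Pi=Y^\top Y/m$ and $\Pi_0=\mathbf 1_n\mathbf 1_n^\top/n$. These orthogonal projections average over each class and over the whole sample. Since $\Pi_0\Pi=\Pi_0$, the ratio of within-class to total variance used in \cite{WM} is
\[
\NC(H)=\frac{\|H(I-\Pi)\|_F^2}{\|H(I-\Pi_0)\|_F^2}.
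\]

\section{Collapse of the within-class variability}

\subsection{NC1 at approximately stationary points}\label{sec:static}

We use Assumption~1 of \cite{WM}, without its bounds on $\sigma'''$ and $(z\sigma'(z))'$.

\begin{assumption}\label{asm:main}
\emph{(A1)} Training starts from $\rho_0=\nu$ and $W_0$ with $W_0^\top W_0=I_q$.
\emph{(A2)} $\|x_i\|\le1$ for all $i$.
\emph{(A3)} $\sigma\in C^2$ and $|\sigma|,|\sigma'|,|\sigma''|\le C_1$.
\end{assumption}

\begin{lemma}\label{lem:key}
For every $\phi:\R^d\to\R^p$ with $\|\phi\|_\rho<\infty$,
\[
\text{\emph{(a)}}\ \ \big|\E_\rho[(v(u)+\lambda_\rho a)^\top\phi(u)]\big|\le\eps\,\|\phi\|_\rho,
\qquad\quad
\text{\emph{(b)}}\ \ \big|\E_\rho[a^\top\phi(u)]\big|\le\sqrt{2D}\,\|\phi\|_\rho .
\]
\end{lemma}

\begin{proof}
(a) We may assume $\eps<\infty$. Then $\nabla\log\rho\in L^2(\rho)$, so $\nabla\rho$ is integrable and $\int\nabla_a\rho\,\dd a=0$ for almost every $u$. By Fubini's theorem, $\E_\rho[\phi(u)^\top\nabla_a\log\rho]=0$. Now apply Cauchy--Schwarz to $\phi$ and the $a$-component $v+\lambda_\rho a+\beta^{-1}\nabla_a\log\rho$ of the gradient.

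(b) For $c\in\R$, the function $g=c\,a^\top\phi(u)-c^2\|\phi(u)\|^2/2$ has $\E_\nu e^g=1$, as one sees by integrating over $a$ first. So \eqref{eq:DV} gives $c\,\E_\rho[a^\top\phi]\le D+c^2\|\phi\|_\rho^2/2$. Optimize over $c$.
\end{proof}

The next two results are proved in Appendix~\ref{apx:static}.

\begin{theorem}\label{thm:feature}
Let $|\sigma|\le C_1$. Every $\eps_S$-stationary point satisfies
\[
\vc(H)=\Big(\gamma\frac Kn\otimes W\Big)\Big(\gamma^2\frac Kn\otimes W^\top W+\lambda_\rho I_{nq}\Big)^{-1}\vc(Y)+E_1,
\qquad \|E_1\|^2\le\frac{C_1^2n\eps_S^2}{\lambda_\rho^2}.
\]
If $W$ has rank $q$, then also
\[
H=\gamma^{-1}W(W^\top W)^{-1}Y+E_2,
\qquad
\|E_2\|_F^2\le\frac{C_1^2n\eps_S^2}{\lambda_\rho^2}+\frac{2nL}{\gamma^2\sigma_{\min}(W)^2}.
\]
\end{theorem}

Each of these bounds is obtained from its counterpart in \cite[Theorem~4.2]{WM} by deleting nonnegative terms, so that theorem follows. The two terms in the bound on $E_2$ are its components orthogonal and parallel to the range of $W$. A small loss also bounds $\sigma_{\min}(W)$ from below, which gives the following estimate.

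\begin{corollary}\label{cor:static}
Let $|\sigma|\le C_1$, $D<\infty$ and $L\le1/(8q)$. Then $W$ has rank $q$ and
\[
\NC(H)\le 8C_1^2\gamma^2\|W\|_F^2\,\big(16qLD+\lambda_\rho^{-2}\eps^2\big).
\]
The term containing $\eps$ can be dropped if the columns of $H$ lie in the range of $W$.
\end{corollary}

\subsection{NC1 along the gradient flow}\label{sec:flow}

From now on $\lambda_\rho=\lambda_W=\beta^{-1}=:\lambda$, as in \cite{WM}. We consider a solution, with locally bounded second moments, of
\begin{equation}\label{eq:flow}
\dot W=-\frac\gamma nHr^\top-\lambda W,
\qquad
\dd\theta_t=-(\nabla V(\theta_t)+\lambda\theta_t)\,\dd t+\sqrt{2\lambda}\,\dd B_t,
\qquad \rho_t=\mathrm{Law}(\theta_t).
\end{equation}
We track the free energy without and with the penalty on $W$:
\[
U=L+\lambda D,\qquad F=U+\frac\lambda2\|W\|_F^2 .
\]
Both are nonnegative, and $F-\cE_n$ is a constant. If $D$ is finite initially, the chain rule (see Appendix~\ref{apx:tech}) gives, for almost every $t$,
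\begin{equation}\label{eq:chain}
\dot F=-\eps^2-\|\dot W\|_F^2,
\qquad
\dot D\le\E_\rho[\Delta V-\theta^\top\nabla V].
\end{equation}
In particular, $F$ is nonincreasing and $\int_0^\infty\eps_t^2\,\dd t\le F_0$. The remaining statements of this section are proved in Appendix~\ref{apx:flow}. The first comes from Lemma~\ref{lem:key} with $\phi=v$.

\begin{lemma}\label{lem:ode}
Along \eqref{eq:flow}, for almost every $t$,
\[
\dot U\le3\lambda^2D-\tfrac1{10}\|v\|_\rho^2,
\qquad
\dot F\le8\lambda U-2\lambda F .
\]
Consequently, $U_tF_t^2\le16\,U_{t'}F_{t'}^2$ whenever $t\ge t'$.
\end{lemma}

Let $\lambda_*$ be the smallest eigenvalue of $K$ at $\rho=\nu$. Assumption~2 of \cite{WM} serves only to make $\lambda_*$ positive, so we assume $\lambda_*>0$ directly. Lemma~\ref{lem:kernel} proves that this holds for a smooth non-polynomial activation and nonzero inputs with $x_i\ne\pm x_j$, which covers their setting.\footnote{In \cite{WM}, parallel inputs are excluded in the comment after Assumption~2, although the displayed condition permits $x_1=-x_2$. The exclusion is needed. For $\sigma=\tanh$, such a pair forces $f(x_1)=-f(x_2)$, so $\lambda_*=0$ and the loss is bounded away from zero.} Define
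\[
\kappa=\frac{\lambda_*}{n},\qquad
C_3=\frac{2000\,C_1^2}{\kappa^{3/2}},\qquad
\mu=\frac{\kappa\gamma^2}{200},\qquad
\eta=\frac{5C_1\gamma}{\mu}=\frac{1000\,C_1}{\kappa\gamma}.
\]
Let $t_0=\mu^{-1}\log(\sqrt\beta/\eta)$ if $\beta>1$, and $t_0=0$ otherwise.

\begin{theorem}\label{thm:loss}
Let Assumption~\ref{asm:main} hold, $\lambda_*>0$ and $\gamma>C_3$. For every $\beta>0$ and $t\ge t_0$,
\[
F_t\le\frac q\beta,
\qquad
\cL_{\lambda,n}(\rho_t,W_t)\le\frac{2q+p+d}{\beta}.
\]
If $\beta>1$, then also $U_tF_t^2\le16q^2\eta^2\beta^{-3}$.
\end{theorem}

\begin{proof}[Proof sketch]
Near the initialization, $\|v\|_\rho^2\ge50\mu L$. By Lemma~\ref{lem:ode}, $U$ then decays like $e^{-2\mu t}$ until it reaches $\lambda\eta^2$. Meanwhile $\sqrt D$ and $W^\top W$ move by $O(1/\gamma)$, so the flow does stay near the initialization. After that time we use only the monotonicity of $F$ and the last claim of Lemma~\ref{lem:ode}.
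\end{proof}

Since $\log z\le z$, we have $t_0\le\beta/(5C_1\gamma)$. Hence \cite[Theorem~4.8]{WM}, which asserts $\cL_{\lambda,n}\le C_4/\beta$ for $t\ge C_5\beta$, holds with any $C_4\ge2q+p+d$ and any $C_5\ge1/(5C_1\gamma)$.

\begin{corollary}\label{cor:flow}
In the setting of Theorem~\ref{thm:loss}, let $C_6=q^3(32000\,C_1^2/\kappa)^2$, $0<\delta_0<1$ and $\beta>C_6/\delta_0$. Then $\NC(H_t)\le\delta_0$ for all $t\ge t_0$ outside a set of finite Lebesgue measure.
\end{corollary}

The hypothesis of \cite[Corollary~4.9]{WM} includes $\beta>(640C_3^{-2}C_4^3/\delta_0)^3$, where $C_3$ and $C_4$ are the constants of their Theorem~4.8. Choosing $C_4$ above so large that $640C_3^{-2}C_4^3\ge C_6$, we recover that corollary for every $\gamma>C_3$.\footnote{The numerical values of the constants are ours. We do not claim the threshold on $\beta$ with the value of $C_4$ printed in Appendix~C of \cite{WM}. Its derivation omits factors of $\gamma$: Lemma~4.3 there is proved with $\gamma=1$, and the factor $\gamma^2$ in the proof of Corollary~4.4 is absent from its statement. Here, the bound on $UF^2$ is what makes the threshold independent of $\gamma$.} This completes the main result of \cite{WM}. The next statement is not needed for it, and shows that the exceptional set is empty.

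\begin{proposition}\label{prop:sym}
Under Assumption~\ref{asm:main}, the columns of $W_t$ and $H_t$ lie in the range of $W_0$ for all $t$. In the setting of Corollary~\ref{cor:flow}, $\NC(H_t)\le C_6/\beta$ for every $t\ge t_0$.
\end{proposition}

\paragraph{Comparison with the original proof.}
For the landscape theorem, \cite{WM} solves for the residual, substitutes it back, and analyzes the result through singular value decompositions of Kronecker products. A separate argument by contradiction controls the conditioning of $W$. Here these steps become one matrix identity, one projection and the triangle inequality. For the dynamics, \cite{WM} expands the derivative of the loss into six terms and compares $\rho_t$ with $\rho_0$ in Wasserstein distance. That comparison uses Talagrand's inequality, Kantorovich duality and two lemmas of \cite{Chen}. Here the decay comes from the dissipation identity in \eqref{eq:chain}, and Lemma~\ref{lem:key} together with a one-line kernel bound replaces the comparison.

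\section{Collapse and test error}\label{sec:test}

\paragraph{Problem setting.}
As in \cite[Section~5]{WM}, let $\gamma=1$ and $\sigma(z)=1/(1+e^{-z})$, so that we may take $C_1=1$. The inputs are independent, with $m$ of them drawn from each class distribution $\cD_k$ on the unit ball. The classes are \emph{$(\tau,M)$-linearly separable}: there are vectors $\hat u_k$ with $\|\hat u_k\|\le M$ such that $\hat u_k^\top x\ge\tau$ on the support of $\cD_k$ and $\hat u_k^\top x<-\tau$ on the other supports. The test error is
\[
\mathrm{err}(f)=\frac1q\sum_{k=1}^q\Pr_{x\sim\cD_k}\big[\arg\max\nolimits_jf_j(x)\ne k\big].
\]

\paragraph{Two-stage training.}
Let $\tau_R$ be a smooth bounded function with $\tau_R(z)=z$ for $|z|\le R$ and $|\tau_R'|\le C_0$. Let $F^R$ be $F$ with $a$ replaced by $\tau_R(a)$, coordinatewise, in the definition of $H$. Stage~1 fixes $W_0=[e_1,\dots,e_q]$ and returns the minimizer $\hat\rho$ of $F^R(\cdot,W_0)$. Stage~2 runs \eqref{eq:flow} from $(\hat\rho,W_0)$, and we write $f_t$ for its predictor.

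\begin{theorem}\label{thm:test}
Let $B=2q^2+M^2/\tau^2$ and $\ell=\log\beta\ge1$, and let $R$ be large enough. With probability at least $1-\delta$, for all $t\ge0$,
\[
\mathrm{err}(f_t)\le\sqrt{\frac{2qB\ell}{\beta}}+CqB\ell\sqrt{\frac dn}+q\sqrt{\frac{\log(1/\delta)}{2n}},
\]
where $C$ is a universal constant. If $64qB^3\ell^3/\beta<\delta_0<1$, then $\NC(H_t)\le\delta_0$ outside a set of times of finite Lebesgue measure.
\end{theorem}

The proof is in Appendix~\ref{apx:test}. Taking $\beta=(cn/\delta_0)^6$, for a constant $c>0$ and large $n$, gives \cite[Theorem~5.3]{WM}. As in \cite{WM}, we compare $\hat\rho$ with a Gaussian mixture built from the separating directions. Their mixture has second moment of order $\ell^2$. Giving these directions total mass $1/\ell$ reduces the cost to order $\ell$, as the stated rate requires.

\section{Conclusions}

The results of \cite{WM} rest on the linearity of the network in its second-layer weights. This linearity confines the features to the range of the last layer, turns energy dissipation into decay of the loss, and lets the relative entropy bound the error terms. A nonlinearity between the last two layers destroys it, and our argument says nothing about that case. We also do not address the dynamics from the initialization (A1) when $\gamma$ is small.

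\begin{thebibliography}{99}\small
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{BKRS} V.~I.~Bogachev, N.~V.~Krylov, M.~R\"ockner and S.~V.~Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. AMS, 2015.
\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 2005.
\bibitem{Chen} Z.~Chen, Y.~Cao, Q.~Gu and T.~Zhang. A generalized neural tangent kernel analysis for two-layer neural networks. \emph{NeurIPS}, 2020. arXiv:2002.04026.
\bibitem{COB} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{Fang} C.~Fang, H.~He, Q.~Long and W.~J.~Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. \emph{PNAS} 118, 2021.
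\bibitem{HC} K.~Hajjar and L.~Chizat. On the symmetries in the dynamics of wide two-layer neural networks. \emph{Electronic Research Archive} 31, 2023.
\bibitem{Jacot} A.~Jacot, P.~S\'uken\'ik, Z.~Wang and M.~Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. \emph{ICLR}, 2025. arXiv:2410.04887.
\bibitem{MMN} S.~Mei, A.~Montanari and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{Min} H.~Min, Z.~Zhu and R.~Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. \emph{NeurIPS}, 2025. arXiv:2510.21078.
\bibitem{Mixon} D.~G.~Mixon, H.~Parshall and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{PHD} V.~Papyan, X.~Y.~Han and D.~L.~Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS} 117, 2020.
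\bibitem{Tsipory} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
\bibitem{WM} D.~Wu and M.~Mondelli. Neural collapse beyond the unconstrained features model: landscape, dynamics, and generalization in the mean-field regime. \emph{ICML}, PMLR 267:67499--67536, 2025. arXiv:2501.19104.
\end{thebibliography}

\appendix

\section{Technical lemmas}\label{apx:tech}

\paragraph{Entropy bounds.}
A standard Gaussian $z$ has $\E e^{z^2/4}=\sqrt2$. Applying \eqref{eq:DV} to $\|\theta\|^2/4$ and to $(u^\top x_i)^2/4$ therefore gives
\begin{equation}\label{eq:moments}
\E_\rho\|\theta\|^2\le4D+2(p+d),\qquad \E_\rho(u^\top x_i)^2\le4D+2 .
\end{equation}
Jensen's inequality also gives the usual Hellinger bound
\begin{equation}\label{eq:hell}
\int(\sqrt\rho-\sqrt\nu)^2=2-2\int\sqrt{\rho\nu}\le-2\log\int\sqrt{\rho\nu}\le D .
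\end{equation}

\paragraph{The chain rule.}
The formulas \eqref{eq:chain} are also used in \cite{Chen,WM}. They are justified by two standard facts about curves of probability measures with locally bounded second moments and finite initial entropy.
\begin{itemize}
\item[(i)] If $\partial_t\rho=\lambda\Delta\rho-\nabla\cdot(b\rho)$ and $\|b\|_{\rho}^2$ is locally integrable in $t$, then so is $\|\nabla\log\rho\|_{\rho}^2$ \cite[Section~7.4]{BKRS}.
\item[(ii)] Let $\zeta=\theta+\nabla\log\rho$. If $\partial_t\rho+\nabla\cdot(w\rho)=0$ and $\|w\|_\rho^2+\|\zeta\|_\rho^2$ is locally integrable in $t$, then $D$ is locally absolutely continuous and $\dot D=\E_\rho[\zeta^\top w]$ \cite[Sections~8.3, 10.1 and 10.4]{AGS}.
\end{itemize}
The drift in \eqref{eq:flow} grows at most linearly, so both facts apply, with $w=-\nabla V-\lambda\zeta$. Thus $\dot D\le-\E_\rho[\zeta^\top\nabla V]$, and integration by parts gives the second formula in \eqref{eq:chain}. The continuity equation also gives $\dot L=\E_\rho[\nabla V^\top w]+\langle\nabla_WL,\dot W\rangle_F$. Adding $\lambda\dot D+\lambda\langle W,\dot W\rangle_F$ gives the first formula.

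\begin{lemma}\label{lem:kernel}
If $\sigma$ is smooth and not a polynomial, all $x_i\neq0$, and $x_i\ne\pm x_j$ for $i\ne j$, then $\lambda_*>0$.
\end{lemma}

\begin{proof}
Otherwise $\sum_ic_i\sigma(u^\top x_i)=0$ for some $c\ne0$ and all $u$. For a generic direction $w$, the numbers $b_i=w^\top x_i$ have distinct nonzero moduli. Discard the indices with $c_i=0$, then relabel and rescale so that $c_1=b_1=1>|b_i|$ for $i>1$. We get $\sigma(z)=-\sum_{i>1}c_i\sigma(b_iz)$. Hence the maximum $S$ of $|\sigma^{(k)}|$ on any interval $[-z_0,z_0]$ satisfies $S\le S\sum_{i>1}|c_i||b_i|^k$. For large $k$ the sum is below $1$, so $\sigma^{(k)}\equiv0$, a contradiction.
\end{proof}

\section{Proofs for Section \ref{sec:static}}\label{apx:static}

\subsection{Proof of Theorem \ref{thm:feature}}

Let
\begin{equation}\label{eq:G}
G=\E_\rho[(v+\lambda_\rho a)s^\top]=\frac\gamma nWrK+\lambda_\rho H .
\end{equation}
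Since $\|s\|\le C_1\sqrt n$, Lemma~\ref{lem:key}(a) with $\phi=Gs$ gives $\|G\|_F\le C_1\sqrt n\,\eps$. Put
\[
A=\gamma\frac Kn\otimes W,\qquad
T=\gamma^2\frac Kn\otimes WW^\top+\lambda_\rho I,\qquad
T'=\gamma^2\frac Kn\otimes W^\top W+\lambda_\rho I .
\]
Then \eqref{eq:G} reads $T\vc(H)=A\vc(Y)+\vc(G)$. As $TA=AT'$, we have $T^{-1}A=A(T')^{-1}$, so $E_1=T^{-1}\vc(G)$. The first claim follows from $T\succeq\lambda_\rho I$.

Let $P=W(W^\top W)^{-1}W^\top$ be the orthogonal projection onto the range of $W$. By the definition of $r$,
\begin{equation}\label{eq:E2}
E_2=(I-P)H+\gamma^{-1}W(W^\top W)^{-1}r ,
\end{equation}
and the two terms are orthogonal. By \eqref{eq:G}, the first equals $\lambda_\rho^{-1}(I-P)G$. The second has squared norm at most $2nL/(\gamma^2\sigma_{\min}(W)^2)$. \qed

\subsection{Proof of Corollary \ref{cor:static}}

We have $\gamma W^\top H=Y+r$ with $\|r\|_F\le\sqrt m/2$. Also $YY^\top=mI_q$ and $\|Y(I-\Pi_0)\|_F^2=n-m\ge n/2\ge m$. By the triangle inequality, for every unit vector $z\in\R^q$,
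\[
\gamma\|H\|_F\|Wz\|\ge\|(Y+r)^\top z\|\ge\frac{\sqrt m}2,
\qquad
\gamma\|W\|_F\|H(I-\Pi_0)\|_F\ge\sqrt{n-m}-\frac{\sqrt m}2\ge\sqrt{\frac n8}.
\]
Lemma~\ref{lem:key}(b) with $\phi=Hs$ gives $\|H\|_F^2\le2nC_1^2D$. So the first inequality shows that $W$ has rank $q$ and $(\gamma\sigma_{\min}(W))^{-2}\le8qC_1^2D$. Theorem~\ref{thm:feature} now gives
\[
\|E_2\|_F^2\le nC_1^2\big(16qLD+\lambda_\rho^{-2}\eps^2\big).
\]
By \eqref{eq:E2}, the last term is absent if $(I-P)H=0$. Finally, $Y(I-\Pi)=0$ implies $\|H(I-\Pi)\|_F\le\|E_2\|_F$. The second inequality therefore yields $\NC(H)\le8\gamma^2\|W\|_F^2\|E_2\|_F^2/n$. \qed

\section{Proofs for Section \ref{sec:flow}}\label{apx:flow}

\subsection{Proof of Lemma \ref{lem:ode}}

Let $y=\lambda\sqrt{2D}$ and $N=\frac\gamma nHr^\top$. Then $\dot W=-N-\lambda W$ and $\langle N,W\rangle_F=\E_\rho[a^\top v]$. The two parts of Lemma~\ref{lem:key} with $\phi=v$ give
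\[
\|v\|_\rho\le\eps+y,\qquad \lambda|\langle N,W\rangle_F|\le y\|v\|_\rho\le y(\eps+y).
\]
By \eqref{eq:chain}, $\dot F=-\eps^2-\|N+\lambda W\|_F^2$, and hence $\dot U=-\eps^2-\|N\|_F^2-\lambda\langle N,W\rangle_F$. Therefore
\begin{align*}
\dot U+\tfrac1{10}\|v\|_\rho^2&\le-\eps^2+y(\eps+y)+\tfrac1{10}(\eps+y)^2=\tfrac32y^2-\tfrac1{10}(3\eps-2y)^2,\\
\dot F&\le-\eps^2+2y(\eps+y)-\lambda^2\|W\|_F^2=3y^2-(\eps-y)^2-2\lambda(F-U).
\end{align*}
Both differential inequalities follow, because $y^2=2\lambda^2D\le2\lambda U$.

In particular $\dot U\le3\lambda U$, so $\frac{\dd}{\dd t}(UF^2)\le\lambda UF(16U-F)$. This is nonpositive when $16U\le F$, and $F^3$ is always nonincreasing. Thus the locally absolutely continuous function $\min\{16UF^2,F^3\}$ is nonincreasing. Since $U\le F$, it lies between $UF^2$ and $16UF^2$. \qed

\subsection{Proof of Theorem \ref{thm:loss}}

By \eqref{eq:moments}, $\cL_{\lambda,n}\le2F+\lambda(p+d)$, so the bound on $\cL_{\lambda,n}$ follows from that on $F$. Initially $H=0$ and $D=0$, so $U_0=1/2$ and $F_0=(1+q\lambda)/2$. If $\beta\le1$, then $F_t\le F_0\le q\lambda$ and we are done.

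Let $\beta>1$. From $\kappa\le C_1^2$ and $\gamma>C_3$ we get $\eta<\sqrt\kappa/(2C_1)\le1/2$, $\mu>3$ and $C_1\gamma>2$. Let $t_*\in(0,\infty]$ be the first time at which one of the conditions
\begin{equation}\label{eq:stop}
U>\lambda\eta^2,\qquad \sqrt{2D}<\eta,\qquad \|W^\top W-I_q\|_{op}<\tfrac12
\end{equation}
fails. We work on $[0,t_*)$, and show that $t_*\le t_0$ and that only the first condition can fail.

\emph{Decay of $U$.} For a unit vector $z\in\R^n$, the triangle inequality in $L^2(\dd\theta)$ and \eqref{eq:hell} give
\[
\|z^\top s\|_\rho\ge\|z^\top s\|_\nu-C_1\sqrt{nD}\ge\sqrt{\lambda_*}/2 .
\]
Thus $K\succeq\frac{\lambda_*}4I$, and $\|v\|_\rho^2=\frac{\gamma^2}{n^2}\|WrK^{1/2}\|_F^2\ge\frac{\kappa\gamma^2}4L=50\mu L$. The first two conditions in \eqref{eq:stop} give $\lambda D\le U/2\le L$. By Lemma~\ref{lem:ode}, $\dot U\le3L-5\mu L\le-2\mu U$. Hence
\begin{equation}\label{eq:decay}
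\max\{2L,\ \lambda\eta^2\}\le2U\le e^{-2\mu t},
\end{equation}
and in particular $t_*\le t_0$.

\emph{Motion of $D$.} Let $z_i=u^\top x_i$. Then $\Delta V-\theta^\top\nabla V=a^\top\phi(u)$, where
\[
\phi=\frac\gamma nWr\,\tilde s,\qquad
\tilde s_i=\|x_i\|^2\sigma''(z_i)-z_i\sigma'(z_i)-\sigma(z_i).
\]
As $D\le1/8$, \eqref{eq:moments} gives $\|z_i\|_\rho\le2$, so $\|\tilde s_i\|_\rho\le4C_1$. Together with $\|W\|_{op}^2\le3/2$ and $\|r\|_F\le\sqrt n\,e^{-\mu t}$, this yields $\|\phi\|_\rho\le\sqrt{24}\,C_1\gamma e^{-\mu t}$. By \eqref{eq:chain} and Lemma~\ref{lem:key}(b), $\dot D\le\sqrt{2D}\,\|\phi\|_\rho$. Integrating from $D_0=0$, we get
\[
\sqrt{2D_{t_*}}\le\sqrt{24}\,C_1\gamma/\mu<\eta .
\]

\emph{Motion of $W$.} By \eqref{eq:flow},
\[
\frac{\dd}{\dd t}W^\top W=-2\lambda W^\top W-\frac1n\big[(Y+r)r^\top+r(Y+r)^\top\big].
\]
By \eqref{eq:decay}, $\|Y+r\|_F\le2\sqrt n$ and $\lambda\le\sqrt\lambda\le e^{-\mu t}/\eta$. So the right side has operator norm at most $3\lambda+4e^{-\mu t}\le5e^{-\mu t}/\eta$, and
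\[
\|W_{t_*}^\top W_{t_*}-I_q\|_{op}\le\frac5{\mu\eta}=\frac1{C_1\gamma}<\frac12 .
\]

By continuity, $U_{t_*}=\lambda\eta^2$. Hence $F_{t_*}\le\lambda(\frac14+\frac34q)\le q\lambda$. The claims for $t\ge t_0\ge t_*$ follow from the monotonicity of $F$ and the last part of Lemma~\ref{lem:ode}. \qed

\subsection{Proof of Corollary \ref{cor:flow}}

We have $\|W\|_F^2\le2\beta F$ and $4LD\le\beta U^2$. So whenever $L\le1/(8q)$, Corollary~\ref{cor:static} gives
\begin{equation}\label{eq:NCflow}
\NC(H)\le64qC_1^2\gamma^2\beta^2FU^2+16C_1^2\gamma^2\beta^3F\eps^2 .
\end{equation}
For $t\ge t_0$, Theorem~\ref{thm:loss} gives $L\le q/\beta\le1/(8q)$ and $FU^2\le UF^2\le16q^2\eta^2\beta^{-3}$. The first term in \eqref{eq:NCflow} is therefore at most $1024q^3(C_1\gamma\eta)^2/\beta=C_6/\beta<\delta_0$. The second term is integrable in $t$, so it exceeds $\delta_0-C_6/\beta$ only on a set of finite measure. \qed

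\subsection{Proof of Proposition \ref{prop:sym}}

The reflection $J=2W_0W_0^\top-I_p$ fixes $W_0$. The map $(a,u,W)\mapsto(Ja,u,JW)$ preserves $\nu$, $r$ and the law of the noise, so it sends a solution of \eqref{eq:flow} to a solution with the same initial data. By uniqueness, $JW_t=W_t$ and $JH_t=H_t$, which is the first claim. For $t\ge t_0$, the matrix $W_t$ has rank $q$, so it has the same range as $W_0$. By Corollary~\ref{cor:static}, the second term in \eqref{eq:NCflow} can then be dropped.

It remains to check uniqueness. Take two solutions on $[0,T]$ with the same initial data, and mark the second by primes. Below, $C$ denotes constants that may depend on $T$ and on the two solutions. With $Q_t=\frac\gamma nW_tr_t$, the drift is $-\nabla_\theta[a^\top Q_ts(u)]-\lambda\theta$. It is locally Lipschitz with linear growth, so we may realize both processes with the same $\theta_0$ and the same Brownian motion. The process $a_t$ differs from an Ornstein--Uhlenbeck process by a bounded term, so $A=1+\sup_{t\le T}\|a_t\|$ has Gaussian tails. The two drifts differ by at most $CA(\|\theta_t-\theta_t'\|+\|Q_t-Q_t'\|_F)$. By Gronwall's inequality,
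\[
\|H_t-H_t'\|_F\le C\,\E\big[A\|\theta_t-\theta_t'\|\big]\le C\,\E\big[A^2e^{CA}\big]\int_0^t\|Q-Q'\|_F .
\]
Both $Q$ and $\dot W$ are polynomials in $(W,H)$. Hence $\omega=\|H-H'\|_F+\|W-W'\|_F$ satisfies $\omega_t\le C\int_0^t\omega$, and so $\omega=0$. \qed

\section{Proof of Theorem \ref{thm:test}}\label{apx:test}

\emph{Free energy.} Consider
\[
\bar\rho=\Big(1-\frac1\ell\Big)\nu+\frac1{q\ell}\sum_{k=1}^q\cN\big((q\ell e_k,\ \ell\hat u_k/\tau),\,I_{p+d}\big).
\]
By convexity, its relative entropy is at most $\frac\ell2(q^2+M^2/\tau^2)$. The $k$-th output of $(\bar\rho,W_0)$ is $\E\,\sigma(\ell\hat u_k^\top x/\tau+g^\top x)$, with $g\sim\cN(0,I_d)$. Since $\sigma(z)\le e^z$ and $1-\sigma(z)\le e^{-z}$, this output is within $e^{1/2-\ell}$ of the $k$-th label coordinate. So $L\le eq\lambda^2/2\le q\lambda/2$, and $F(\bar\rho,W_0)\le B\lambda\ell/2$.

We have $|\tau_R(z)-z|\le(1+C_0)z^2/R$. By \eqref{eq:moments}, $F^R(\cdot,W_0)\to F(\cdot,W_0)$ as $R\to\infty$, uniformly over the sample and over $\{D\le B\ell\}$. Take $R$ so large that the difference is at most $B\lambda\ell/4$ on this set. Then $F^R(\hat\rho,W_0)\le F^R(\bar\rho,W_0)\le\frac34B\lambda\ell$. As $F^R\ge\lambda D$, the measure $\hat\rho$ lies in the same set. Consequently
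\begin{equation}\label{eq:Ftest}
F_t\le F(\hat\rho,W_0)\le B\ell/\beta\qquad\text{for all }t\ge0 .
\end{equation}

\emph{NC1.} The hypothesis on $\delta_0$ and \eqref{eq:Ftest} give $L\le1/(8q)$. The first term in \eqref{eq:NCflow} is at most $64qB^3\ell^3/\beta<\delta_0$, and the second is integrable in $t$. The claim follows as in Corollary~\ref{cor:flow}.

\emph{Test error.} By \eqref{eq:Ftest}, every $f_t$ lies in the fixed class of predictors with $\frac12\|W\|_F^2+D\le B\ell$. The surrogate loss $\sum_k\min\{1,|f_k(x)-y_k|\}$ takes values in $[0,q]$. It is at least $1$ when $(x,y)$ is misclassified, its summands are $1$-Lipschitz, and its empirical mean is at most $\sqrt{2qL}$. We apply the bounded differences, symmetrization and contraction inequalities \cite[Section~3]{BBL}, which require only independent samples. They show that with probability at least $1-\delta$, uniformly over the class,
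\[
\mathrm{err}(f)\le\sqrt{2qL}+2q\,\E\sup_{w,\rho}\E_\rho[a^\top w\,Z(u)]+q\sqrt{\frac{\log(1/\delta)}{2n}},
\qquad
Z(u)=\frac1n\sum_{i=1}^n\xi_i\,\sigma(u^\top x_i).
\]
Here the $\xi_i$ are independent random signs, and the supremum is over $\frac12\|w\|^2+D\le B\ell$. By Lemma~\ref{lem:key}(b) with $\phi=wZ$,
\[
\E_\rho[a^\top w\,Z(u)]\le\|w\|\sqrt{2D}\,\sup_u|Z(u)|\le B\ell\,\sup_u|Z(u)| .
\]
The sigmoid is a distribution function, so $x\mapsto\sigma(u^\top x)$ is an average of indicators of half-spaces. Half-spaces have VC dimension $d+1$, and a class of sets of VC dimension $k$ has Rademacher average at most a universal multiple of $\sqrt{k/n}$ \cite[Section~3]{BBL}. Hence $\E\sup_u|Z(u)|$ is at most a universal multiple of $\sqrt{d/n}$. Together with $L\le B\ell/\beta$, this proves the theorem. \qed

\end{document}
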